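\documentclass{amsart}

\usepackage{amsfonts,amssymb,amsmath}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}{Definition}

\newcommand{\one}{\mathbf{1}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title[A condition-free comparison theorem]{A condition-free comparison theorem for algebraic Riccati equations associated with {\it M\/}-matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the algebraic Riccati equation whose coefficients form an $M$-matrix $K$ of order $N$ with $Kv\ge 0$ for some $v>0$. The matrix may be singular, reducible or critical. The minimal nonnegative solution determines the first passage probabilities of a Markov fluid model, and these can be arbitrarily ill-conditioned. We show that their ill-conditioning is confined to one scalar parameter, the load. Suppose that the off-diagonal entries of $K$ and the entries of $Kv$ are changed by factors between $e^{-\epsilon}$ and $e^{\epsilon}$, with $v$ fixed. Then every first passage probability, and also its complement, lies between its values for the unperturbed matrix with the load multiplied by $e^{-2N\epsilon}$ and by $e^{2N\epsilon}$, up to a factor $\exp(O(N^5\log N)\epsilon)$. This holds for all $\epsilon$ and all initial levels, and no constant depends on the entries of $K$. The number $2N$ cannot be replaced by one smaller than $2N-2$. The theorem covers the weighted row sums of the minimal solution, and we show that it fails for individual entries.
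\end{abstract}

\maketitle

\section{Introduction}

This paper is about the equation
\begin{equation}\label{NARE}
XCX-XD-AX+B=0,
\end{equation}
whose coefficients are the blocks of an $M$-matrix
\begin{equation}\label{K}
K=\begin{bmatrix} D&-C\\ -B&A\end{bmatrix}.
\end{equation}
Here $D$ is $n\times n$, $A$ is $m\times m$, $m,n\ge1$, and $N=m+n$. Inequalities between matrices are entrywise, and $\one$ is the vector of ones. The two blocks of a vector partitioned like $K$ carry the subscripts $-$ and $+$.

Following Guo \cite{guo13}, we call $K$ \emph{regular} if $Kv\ge0$ for some $v>0$. Nonsingular $M$-matrices, irreducible singular $M$-matrices and the negatives of Markov generators are all regular. For such $K$, it is proved in \cite[Theorem 2 and Proposition 4]{guo13} that \eqref{NARE} has a minimal nonnegative solution $\Phi=\Phi(K)$, that $R=D-C\Phi$ is an $M$-matrix, and that $\Phi v_-\le v_+$. We study the vector
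\begin{equation}\label{psi}
\psi(x;K)=\begin{bmatrix} I\\ \Phi\end{bmatrix}e^{-Rx}v_-,\qquad x\ge0 .
\end{equation}
Since $Rv_-\ge0$, it satisfies $0\le\psi(x;K)\le v$. At $x=0$ its second block is $\Phi v_-$, the vector of weighted row sums of $\Phi$.

When $v=\one$, this vector has a well-known meaning \cite{rog94}. A Markov chain with generator $-K$, killed at the rates $K\one$, drives a level that falls at unit speed in the phases $1,\dots,n$ and rises at unit speed in the others. Then $\psi_i(x;K)$ is the probability of reaching level $0$ from level $x$ and phase $i$. Other nonzero speeds are obtained by scaling the rows of $K$. Ruin probabilities with phase-type claims and overflow probabilities of fluid queues are of this form.

The rates of such a model are known only to some relative accuracy. This leads to the following standard notion of perturbation.

\begin{defn}
Let $K$ and $\widetilde K$ be $M$-matrices partitioned as in \eqref{K}, with $Kv\ge0$ and $\widetilde Kv\ge0$ for the same $v>0$. They are \emph{$\epsilon$-close} if
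\[
e^{-\epsilon}|K_{ab}|\le|\widetilde K_{ab}|\le e^{\epsilon}|K_{ab}|\quad(a\ne b),\qquad
e^{-\epsilon}Kv\le\widetilde Kv\le e^{\epsilon}Kv .
\]
\end{defn}

For linear problems this notion gives a perturbation theory without condition numbers. O'Cinneide \cite{oci93} showed that the stationary probabilities of an irreducible chain change by factors at most $e^{2N\epsilon}$, however close the chain is to being reducible. Alfa, Xue and Ye \cite{axy02} proved similar bounds for the inverse and the smallest eigenvalue of an $M$-matrix. These results underlie the accurate algorithms for \eqref{NARE}; see \cite{np15,inp26}.

For \eqref{NARE} itself, the bounds we know of depend on $K$. This is true of the normwise bounds of Guo and Higham \cite{gh07} and of the first-order entrywise bounds of Xue, Xu and Li \cite{xxl12}. Expansions and derivative formulas at a given $K$ are found in \cite{dl17,aop26}, and asymptotic decay rates of queues are treated in \cite{axy00}. One motivation of \cite{guo13} is that any difficulty at a reducible singular $M$-matrix is shared by the irreducible matrices around it, and examples there show that $\Phi$ is not continuous on the set of regular $M$-matrices. The difficulty is real. In Section \ref{s:ex} we give $3\times3$ matrices that are $\epsilon$-close, with $\epsilon$ arbitrarily small, for which a row sum of $\Phi$ is $1$ for one and nearly $0$ for the other. So O'Cinneide's theorem has no literal extension to \eqref{NARE}.

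We show that it does extend once a single parameter is set free. For $\alpha>0$ let
\begin{equation}\label{load}
K_\alpha=\begin{bmatrix}\alpha^{-1}D&-\alpha^{-1}C\\ -B&A\end{bmatrix}.
\end{equation}
We call $\alpha$ the \emph{load}. It multiplies the downward speeds, or the claim sizes in a risk model. Up to a scalar factor, $K_\alpha$ is the family that was introduced in \cite{gh07} and used in \cite{guo13} to approach the critical case. Our main result, Theorem \ref{main}, states that for any two $\epsilon$-close regular $M$-matrices and all $x\ge0$,
\[
e^{-p\epsilon}\,\psi(x;K_{1/\alpha})\le\psi(x;\widetilde K)\le e^{p\epsilon}\,\psi(x;K_\alpha),\qquad \alpha=e^{2N\epsilon},
\]
where
\begin{equation}\label{p}
p=3000\,N^5\log(4N).
\end{equation}
The corresponding inequalities hold for $v-\psi$. Thus errors in all the rates together have no more effect than a proportional error in the load, apart from a factor that depends only on $N$ and $\epsilon$. No assumption is made on irreducibility, the drift, the time scales or the zero eigenvalues of $K$, and the probabilities may be arbitrarily small. The number $2N$ is optimal to within $2$. We have not tried to optimize $p$.

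The proof bounds the total variation of the martingale $\psi(\text{level},\text{phase})$ by the derivative of $\psi$ with respect to the load. A convexity identity, which is a form of Tanaka's formula, gives a bound at each level. A rank argument then sums these bounds over all scales at a cost depending only on $N$.

\section{Some estimates for matrix exponentials}

We use the steepest increase theorem, conjectured by O'Cinneide \cite{oci99} and proved by Yao \cite{yao02}; see also \cite{hhht19}. It states that \emph{if $f$ is the density of a phase-type distribution with $k$ phases, then $s^{1-k}f(s)$ is nonincreasing on $(0,\infty)$}. We need it in matrix form.

\begin{lem}\label{yao}
If $M$ is an $M$-matrix of order $k$, then $s^{1-k}e^{-Ms}$ is entrywise nonincreasing for $s>0$. Equivalently,
\[
-Me^{-Ms}\le\frac{k-1}{s}\,e^{-Ms}.
\]
\end{lem}

\begin{proof}
By continuity we may take $M$ nonsingular and irreducible. Let $u>0$ be the $j$th column of $M^{-1}$ and let $U=\diag(u)$. Then $-U^{-1}MU$ is the generator of a transient chain that can exit only from state $j$, at rate $1/u_j$. The exit time from the initial state $i$ has density $(e^{-Ms})_{ij}/u_i$, and the theorem just quoted applies.
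\end{proof}

The next lemma bounds the derivative from the other side. From now on we put $\theta=1-1/(4N)$, so that $\theta^{-N}\le4/3$.

\begin{lem}\label{down}
If $M$ is an $M$-matrix of order at most $N$, then for $s>0$
\[
Me^{-Ms}\le\frac{64N^2}{s}\,e^{-Ms}+\frac{3}{4s}\,e^{-\theta Ms}.
\]
\end{lem}

\begin{proof}
Let $\mu=4N/s$, so that $\theta s=s-1/\mu$. For $\sigma\ge\theta s$ and $j=1,2,3$ we have $\sigma/j\ge(N-1)/\mu$. Hence $(\mu I+M)e^{-M\sigma/j}\ge0$ by Lemma \ref{yao}, and the $j$th power of this matrix is nonnegative too. So any entry $F(\sigma)$ of $e^{-(\mu I+M)\sigma}$ satisfies $(-1)^jF^{(j)}\ge0$ on $[\theta s,\infty)$ for $0\le j\le3$. For $\tau>0$, Taylor's formula gives
\[
0\le F(s+\tau)\le F(s)+\tau F'(s)+\tfrac12\tau^2F''(s),\qquad
F(\theta s)\ge\tfrac12\mu^{-2}F''(s).
\]
Therefore $-F'(s)\le F(s)/\tau+\tau\mu^2F(\theta s)$. We take $\tau=s/(64N^2)$ and multiply by $e^{\mu s}$. This yields
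\[
(\mu I+M)e^{-Ms}\le\frac{64N^2}{s}\,e^{-Ms}+\frac{e}{4s}\,e^{-\theta Ms},
\]
which implies the claim.
\end{proof}

The function $1/s$ is not integrable, but a short sum of exponentials can stay close to it only on a limited number of scales. The following lemma makes this precise. Its first step is a Nikolskii inequality for exponential sums (compare \cite{be00}). Its second step is modelled on the bounds for the $L^1$ norm of an impulse response in terms of its Hankel operator \cite{gcp88}.

\begin{lem}\label{rank}
Let $\varphi(s)=a^Te^{Ms}b$, where $M$ is any real $\nu\times\nu$ matrix and $a,b\in\mathbb R^\nu$. Let $0<\ell\le\infty$ and assume that $\mathcal I=\int_0^\ell|\varphi|$ is finite. If
\[
|\varphi(s)|\le\kappa/s+F(s)\qquad(0<s<\ell)
\]
with $\kappa\ge0$ and $F\ge0$, then for $0<\delta<1$
\[
(1-\delta)\,\mathcal I\le\int_0^\ell F(s)\,ds+2\nu\kappa\log(17\nu^2/\delta).
\]
\end{lem}

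\begin{proof}
We may assume $0<\kappa<\mathcal I$. We first show that
\begin{equation}\label{nik}
s|\varphi(s)|\le\nu\mathcal I\qquad(0<s\le\ell/2).
\end{equation}
The translates of $\varphi$ span a space of analytic functions of dimension at most $\nu$. Give it the norm of $L^1(0,s)$ and choose an Auerbach basis $\{b_j\}$, that is, a basis of unit vectors whose coordinate functionals have norm one. Then $|\chi(u)|\le\|\chi\|\sum_j|b_j(u)|$ for every $\chi$ in the space. Since $\int_0^s\sum_j|b_j|\le\nu$, there is $u\in[0,s]$ with $\sum_j|b_j(u)|\le\nu/s$. Taking $\chi=\varphi(\cdot+s-u)$ gives \eqref{nik}.

For $0<\beta\le\kappa$, let $E_\beta$ be the set of $s\in(0,\ell/2]$ with $s|\varphi(s)|\ge\beta$, and put $\rho=6\nu\mathcal I/\beta\ge6$. Suppose that $s_1,\dots,s_k\in E_\beta$ and $s_{j+1}\ge\rho^2s_j$ for all $j$. The matrix with entries
\[
Z_{ij}=\sqrt{s_is_j}\;\varphi\bigl((s_i+s_j)/2\bigr)
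\]
has rank at most $\nu$, because $\varphi(s+s')=(a^Te^{Ms})(e^{Ms'}b)$. Also $|Z_{ii}|\ge\beta$, while \eqref{nik} gives $|Z_{ij}|\le2\nu\mathcal I\rho^{-|i-j|}$. Hence
\[
\sum_{j\ne i}|Z_{ij}|\le\frac{4\nu\mathcal I}{\rho-1}<\beta .
\]
So $Z$ is nonsingular and $k\le\nu$. The set $E_\beta$ is closed and bounded away from $0$. Choosing the $s_j$ greedily from the left, we cover it by at most $\nu$ intervals $[s_j,\rho^2s_j]$. Thus $\int_{E_\beta}ds/s\le2\nu\log\rho$, and
\[
\int_0^{\ell/2}\min\Bigl(|\varphi(s)|,\frac\kappa s\Bigr)ds
=\int_0^\kappa\int_{E_\beta}\frac{ds}{s}\,d\beta
\le2\nu\kappa\Bigl(1+\log\frac{6\nu\mathcal I}{\kappa}\Bigr).
\]
Apply $1+\log u\le u$ with $u=\delta\mathcal I/(2\nu\kappa)$. The right side is then at most $\delta\mathcal I+2\nu\kappa\log(12\nu^2/\delta)$. If $\ell$ is finite, the interval $(\ell/2,\ell)$ contributes at most $\kappa\log2$ more. Since $|\varphi|\le F+\min(|\varphi|,\kappa/s)$ and $12\sqrt2<17$, the lemma follows.
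\end{proof}

\section{Sensitivity of the first passage probabilities}\label{s:sens}

In this section we assume that $v=\one$ and $K\one>0$, so that $K$ is nonsingular. The estimates will be uniform in $K$, and the general case will follow by a limit.

Let $J=\diag(I_n,-I_m)$. For nonsingular $K$, the matrix $JK$ has $n$ eigenvalues in the open right half plane and $m$ in the open left half plane. The former are the eigenvalues of $R$, and the latter are those of $-T$, where
\[
T=A-\Phi C;
\]
see \cite{guo01} and \cite[Theorem 6 and Corollary 7]{guo13}. Thus $T$ is a nonsingular $M$-matrix. Moreover, $\Phi$ is determined by a spectral subspace of $JK$, and so it depends smoothly on $K$.

It is convenient to treat killing as a jump to an absorbing phase $0$, which we place in the first block. We therefore replace $K$, $\Phi$ and $R$ by the bordered matrices
\[
\begin{bmatrix}0&0\\ -K\one&K\end{bmatrix},\qquad
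\begin{bmatrix}\one-\Phi\one&\Phi\end{bmatrix},\qquad
\begin{bmatrix}0&0\\ -R\one&R\end{bmatrix},
\]
and enlarge $B,C,D,J$ accordingly. For the rest of this section the letters denote the bordered matrices. Now $K\one=0$ and $\Phi$ is stochastic. The new $\Phi$ solves the new equation \eqref{NARE}, since the residual vanishes in the columns $1,\dots,n$ and has zero row sums. We still have $R=D-C\Phi$ and $T=A-\Phi C$, and $T$ is unchanged. With the \emph{rates} $q_{ab}=-K_{ab}\ge0$ for $a\ne b$,
\begin{equation}\label{Ku}
(Ku)_a=\sum_{b\ne a}q_{ab}(u_a-u_b)
\end{equation}
for every vector $u$, and $q_{0b}=0$.

Let $z\in\mathbb R^{n+1}$ be either $(0,1,\dots,1)^T$ or $(1,0,\dots,0)^T$, and put
\[
h(y)=\begin{bmatrix}I\\ \Phi\end{bmatrix}e^{-Ry}z,\qquad y\ge0 .
\]
The components $1,\dots,N$ of $h$ form $\psi$ for the first choice and $\one-\psi$ for the second. The entries of $Rz$ have one sign. So $h$ is nonincreasing for the first choice and nondecreasing for the second, and
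\[
d(y):=|h'(y)|=\begin{bmatrix}I\\ \Phi\end{bmatrix}e^{-Ry}|Rz| .
\]
By \eqref{NARE},
\begin{equation}\label{heq}
Kh+Jh'=0,\qquad h_-(0)=z,\qquad h_+=\Phi h_- .
\end{equation}

Fix a level $x>0$ and a phase $i\ge1$. Let $\xi$ be the $i$th unit row vector, and let
\[
P=\xi h(x).
\]
We define row vectors $r(y)$ and $g(y)=[\,g_-(y)\;\;g_+(y)\,]$ as follows. With $W(y)=\int_0^ye^{-Rs}Ce^{-Ts}\,ds$,
\begin{align*}
r(y)&=(\xi_-+\xi_+\Phi)e^{-R(x-y)}, & g_+(y)&=r(y)W(y) &&(0\le y<x),\\
r(y)&=0, & g_+(y)&=\bigl(g_+(x-)+\xi_+\bigr)e^{-T(y-x)} &&(y>x),
\end{align*}
and $g_-=r+g_+\Phi$. This is the occupation density of the fluid model, but we need only the following properties. The vector $g$ is nonnegative and decays exponentially as $y\to\infty$. For $y\ne x$ we have $r'=rR$ and $g_+'=rC-g_+T$. Together with $[\,\Phi\;\;I\,]K=-T[\,\Phi\;\;{-I}\,]$, this gives
\begin{equation}\label{geq}
g'J=gK\quad(y\ne x),\qquad \bigl(g(x+)-g(x-)\bigr)J=-\xi,\qquad g_+(0)=0 .
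\end{equation}
Finally, we set
\[
L=\int_0^\infty g_-(y)\,d_-(y)\,dy
\]
and note that
\begin{equation}\label{pm}
g_+d_+=g_+\Phi d_-\le g_-d_- .
\end{equation}

Now let the rates depend smoothly on a parameter. We denote the derivative by a dot and suppose that $\dot q_{ab}=\eta_{ab}q_{ab}$.

\begin{lem}\label{deriv}
We have
\[
\dot P=\int_0^\infty\varphi(y)\,dy,\qquad
\varphi=\sum_{a\ne b}\eta_{ab}\,g_aq_{ab}(h_b-h_a).
\]
In particular, the derivative of $P$ along $K_\alpha$ with respect to $\log\alpha$, at $\alpha=1$, is $L$ for the first choice of $z$ and $-L$ for the second.
\end{lem}

\begin{proof}
Differentiating \eqref{heq} gives $K\dot h+J\dot h'=-\dot Kh$ and $\dot h_-(0)=0$. By \eqref{geq} and \eqref{Ku},
\[
(gJ\dot h)'=-g\dot Kh=\varphi\qquad(y\ne x).
\]
The function $gJ\dot h$ vanishes at $0$. It also vanishes at infinity, because $\dot h$ grows at most linearly. Its jump at $x$ is $-\xi\dot h(x)=-\dot P$, and integration gives the formula. Along $K_\alpha$ we have $\eta_{ab}=-1$ for $a\le n$ and $\eta_{ab}=0$ otherwise. Then $\varphi=g_-(Kh)_-=-g_-h_-'$.
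\end{proof}

Our task is to bound $\dot P$ for an arbitrary perturbation in terms of $L$ and $P$. For $t\ge0$ let $f_t(u)=\max(u-t,0)$, applied to vectors entrywise, and put $f_t'(t)=1/2$. Define
\[
\gamma_t=\Phi f_t(h_-)-f_t(h_+),\qquad
\Lambda_t=gJf_t(h)=rf_t(h_-)+g_+\gamma_t .
\]
Since $\Phi$ is stochastic and $h_+=\Phi h_-$, Jensen's inequality gives $\gamma_t\ge0$. By \eqref{Ku} and \eqref{geq}, for $y\ne x$,
\begin{multline}\label{tanaka}
\sum_{c\ne b}g_cq_{cb}\bigl[f_t(h_b)-f_t(h_c)-f_t'(h_c)(h_b-h_c)\bigr]\\
=-g'Jf_t(h)+\sum_cg_cf_t'(h_c)(Kh)_c .
\end{multline}
Every term on the left is nonnegative, by convexity.

\begin{lem}\label{Lam}
For all $t\ge0$ and $y\ne x$ we have $\Lambda_t(y)\le P$.
\end{lem}

\begin{proof}
Fix $t$. The function $\Lambda_t$ is locally Lipschitz on each side of $x$. Since $Jh'=-Kh$, the right side of \eqref{tanaka} equals $-\Lambda_t'$ almost everywhere. The jump of $\Lambda_t$ at $x$ is $-\xi f_t(h(x))\le0$. So $\Lambda_t$ is nonincreasing, and $\Lambda_t(0)=r(0)f_t(z)\le r(0)z=P$.
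\end{proof}

\begin{lem}\label{point}
Let $V=\sum_{a\ne b}g_aq_{ab}|h_b-h_a|$. For $0<y<x$,
\[
V(y)\le\frac{2N^2P}{x-y}+(2N-1)\,g_-(y)d_-(y).
\]
For $y>x$, with $\bar y=x+\theta(y-x)$,
\[
V(y)\le\frac{130N^3P}{y-x}+(2N-1)\,g_-(y)d_-(y)+\frac38\,\theta^{-n}g_+(\bar y)d_+(\bar y).
\]
\end{lem}

\begin{proof}
Fix $y$. In \eqref{tanaka} take $t=t_a:=h_a(y)$, where $1\le a\le N$. The terms with $c=a$ on the left add up to $\frac12\sum_bg_aq_{ab}|h_b-h_a|$. We drop the other terms and sum over $a$.

For $c\ge1$ we have $0\le\sum_{a=1}^Nf_{t_a}'(h_c)\le N-\frac12$, since the term $a=c$ equals $\frac12$. Also $(Kh)_0=0$. The vector $Kh=-Jh'$ has blocks $(d_-,-d_+)$ or $(-d_-,d_+)$. In both cases \eqref{pm} shows that $\sum_cg_c\max((Kh)_c,0)\le g_-d_-$. Therefore
\begin{equation}\label{V}
V\le2\sum_{a=1}^N\bigl(-g'Jf_{t_a}(h)\bigr)+(2N-1)\,g_-d_- .
\end{equation}
It remains to bound
\[
-g'Jf_t(h)=-r'f_t(h_-)-g_+'\gamma_t
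\]
for an arbitrary $t\ge0$.

Let $y<x$. Then $g_+'=r'W+rW'\ge r'W$. Lemma \ref{yao}, applied to the matrix $R$ of order $n+1$, gives $-r'\le nr/(x-y)$. Since $f_t(h_-)+W\gamma_t\ge0$, we obtain from Lemma \ref{Lam}
\[
-g'Jf_t(h)\le-r'\bigl(f_t(h_-)+W\gamma_t\bigr)\le\frac{n}{x-y}\,\Lambda_t(y)\le\frac{NP}{x-y}.
\]
With \eqref{V}, this proves the first estimate.

Let $y=x+s$ with $s>0$. Then $r=0$, and Lemma \ref{down} applied to $T$ gives
\begin{equation}\label{up}
-g'Jf_t(h)=-g_+'(y)\gamma_t(y)\le\frac{64N^2}{s}\,g_+(y)\gamma_t(y)+\frac3{4s}\,g_+(\bar y)\gamma_t(y).
\end{equation}
We claim that
\[
\gamma_t(y)\le\gamma_t(\bar y)+|h_+(y)-h_+(\bar y)| .
\]
The function $f_t$ is nondecreasing and $1$-Lipschitz. If $h$ is nonincreasing, then $\Phi f_t(h_-)$ does not increase from $\bar y$ to $y$, and $-f_t(h_+)$ increases by at most $|h_+(y)-h_+(\bar y)|$. If $h$ is nondecreasing, then $-f_t(h_+)$ does not increase, and $\Phi f_t(h_-)$ increases by at most $\Phi(h_-(y)-h_-(\bar y))=h_+(y)-h_+(\bar y)$. This proves the claim.

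By Lemma \ref{yao}, $u^{-n}d_+(u)$ is nonincreasing in $u$. As $y/\bar y\le1/\theta$ and $y-\bar y=s/(4N)$,
\[
|h_+(y)-h_+(\bar y)|=\int_{\bar y}^yd_+(u)\,du\le\frac{s}{4N}\,\theta^{-n}d_+(\bar y).
\]
Both $g_+(y)\gamma_t(y)=\Lambda_t(y)$ and $g_+(\bar y)\gamma_t(\bar y)=\Lambda_t(\bar y)$ are at most $P$. So \eqref{up} yields
\[
-g'Jf_t(h)\le\frac{65N^2P}{s}+\frac{3}{16N}\,\theta^{-n}g_+(\bar y)d_+(\bar y),
\]
and the second estimate follows from \eqref{V}.
\end{proof}

\begin{prop}\label{key}
If $|\eta_{ab}|\le\epsilon$ for all $a\ne b$, then $|\dot P|\le\epsilon\,(2NL+pP)$, where $p$ is given by \eqref{p}.
\end{prop}

\begin{proof}
By homogeneity we may take $\epsilon=1$, so that $|\varphi|\le V$. On each side of $x$, the function $\varphi$ is bilinear in $g$ and $h_-$. These solve linear differential equations with constant coefficients, of sizes $N+1$ and $n+1\le N$. Hence on each side $\varphi$ has the form required in Lemma \ref{rank}, as a function of $s=|y-x|$, with $\nu=2N^2$. It is integrable because $g$ decays exponentially.

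We apply Lemma \ref{rank} on $(0,x)$ and on $(x,\infty)$, with $\delta=1/(4N)$ and the bounds of Lemma \ref{point}. The two values of $\kappa$ add up to at most $131N^3P$, and
\[
2\nu\log(17\nu^2/\delta)=4N^2\log(272N^5)\le20N^2\log(4N).
\]
By \eqref{pm}, the integrals of the two functions $F$ add up to at most
\[
(2N-1)L+\tfrac38\,\theta^{-n-1}L\le\bigl(2N-\tfrac12\bigr)L=(1-\delta)\,2NL .
\]
Therefore
\[
(1-\delta)\int_0^\infty|\varphi|\le(1-\delta)\,2NL+2620\,N^5\log(4N)\,P .
\]
Since $1-\delta\ge7/8$, the result follows from Lemma \ref{deriv}.
\end{proof}

\section{The comparison theorem and its consequences}

We return to the original, unbordered matrices. The vector $v$ in \eqref{psi} is the same for all the matrices below.

\begin{thm}\label{main}
Let $K$ and $\widetilde K$ be regular $M$-matrices of order $N$ that are $\epsilon$-close with respect to $v>0$. Let $\alpha=e^{2N\epsilon}$ and $p=3000N^5\log(4N)$. Then for all $x\ge0$,
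\begin{equation}\label{m1}
e^{-p\epsilon}\,\psi(x;K_{1/\alpha})\le\psi(x;\widetilde K)\le e^{p\epsilon}\,\psi(x;K_\alpha)
\end{equation}
and
\begin{equation}\label{m2}
e^{-p\epsilon}\bigl(v-\psi(x;K_\alpha)\bigr)\le v-\psi(x;\widetilde K)\le e^{p\epsilon}\bigl(v-\psi(x;K_{1/\alpha})\bigr).
\end{equation}
Moreover, $\psi(x;K_\beta)$ is nondecreasing in $\beta>0$.
\end{thm}

\begin{proof}
A similarity transformation by $\diag(v)$ reduces the theorem to the case $v=\one$. By continuity we may assume $x>0$.

Suppose first that $K\one>0$, and hence $\widetilde K\one>0$. The monotonicity in $\beta$ follows from Lemma \ref{deriv}, since $L\ge0$. The rates $q_{ab}$ and $\widetilde q_{ab}$, including those with $b=0$, have the same zero pattern. For $0\le\tau\le1$, let $K^\tau$ be the matrix with rates $q_{ab}^{1-\tau}\widetilde q_{ab}^{\,\tau}$, where zero rates remain zero. The logarithmic derivatives of the nonzero rates are at most $\epsilon$ in modulus.

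Consider the path $(K^\tau)_{\alpha^{1-\tau}}$, which runs from $K_\alpha$ to $\widetilde K$, and let $P(\tau)$ be the $i$th component of $\psi$ at level $x$ along it. The derivative $\dot P$ is the sum of two parts. The part due to $K^\tau$ is at most $\epsilon(2NL+pP)$, by Proposition \ref{key}. The logarithm of the load decreases at rate $2N\epsilon$, so the part due to the load is $-2N\epsilon L$, by Lemma \ref{deriv}. Thus
\[
\dot P\le p\epsilon P,
\]
which gives the upper bound in \eqref{m1}.

For the upper bound in \eqref{m2}, we use the path $(K^\tau)_{\alpha^{\tau-1}}$ and let $P$ be a component of $\one-\psi$. The load now increases, but $P$ has derivative $-L$ with respect to its logarithm. So again $\dot P\le p\epsilon P$. The lower bound in \eqref{m1} is the upper bound for the $\epsilon$-close pair $(\widetilde K_{1/\alpha},K_{1/\alpha})$. The lower bound in \eqref{m2} is the upper bound for the pair $(\widetilde K_\alpha,K_\alpha)$.

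In the general case, we apply what has been proved to $K+\sigma I$ and $\widetilde K+\sigma I$, which are $\epsilon$-close for every $\sigma>0$, and let $\sigma\to0$. It suffices to show that
\[
\Phi(M+\sigma\Delta)\to\Phi(M)
\]
for every regular $M$-matrix $M$ and every positive diagonal matrix $\Delta$. We use \cite[Lemma 1]{guo13}: for a regular $M$-matrix whose block $A$ has a positive diagonal, $\Phi\le X$ whenever $X\ge0$ makes the left side of \eqref{NARE} nonpositive. For the matrix $M+\sigma\Delta$ and $X=\Phi(M)$, that left side is $-\sigma(X\Delta_-+\Delta_+X)\le0$, where $\Delta_\mp$ are the diagonal blocks of $\Delta$. Hence $0\le\Phi(M+\sigma\Delta)\le\Phi(M)$. Every limit point as $\sigma\to0$ is a nonnegative solution for $M$, so it equals $\Phi(M)$ by minimality.
\end{proof}

At $x=0$ the theorem bounds $\Phi v_-$ and the defect $v_+-\Phi v_-$. Letting $x\to\infty$ in \eqref{m1} shows that the smallest real eigenvalue $\lambda(K)$ of $R$, the decay rate of $\psi$, satisfies $\lambda(K_\alpha)\le\lambda(\widetilde K)\le\lambda(K_{1/\alpha})$. Exchanging the two blocks of $K$ gives the corresponding statements for the dual equation $YBY-YA-DY+C=0$.

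A bounded monotone function cannot be steep on a large set. It follows that each first passage probability is well conditioned, in the absolute sense, at most loads.

\begin{cor}\label{most}
Let $K$ be a regular $M$-matrix with $Kv\ge0$ and $v>0$. Fix $i$, $x\ge0$, $\epsilon>0$ and $\eta>0$. There is a set $E\subset\mathbb R$ of Lebesgue measure at most $\eta$ such that
\[
|\psi_i(x;\widetilde K_\beta)-\psi_i(x;K_\beta)|\le\Bigl(p+\frac{4N}{\eta}\Bigr)\epsilon\,v_i
\]
whenever $\log\beta\notin E$ and $\widetilde K$ is $\epsilon$-close to $K$.
\end{cor}

\begin{proof}
Let $u(\tau)=\psi_i(x;K_{e^\tau})/v_i$, define $\widetilde u$ in the same way from $\widetilde K$, and put $\sigma=2N\epsilon$. Both functions are nondecreasing with values in $[0,1]$. By \eqref{m1},
\[
u(\tau-\sigma)-p\epsilon\le\widetilde u(\tau)\le u(\tau+\sigma)+p\epsilon .
\]
Hence $|\widetilde u(\tau)-u(\tau)|\le p\epsilon+u(\tau+\sigma)-u(\tau-\sigma)$. The difference $u(\tau+\sigma)-u(\tau-\sigma)$ has integral at most $2\sigma$ over $\mathbb R$. We take for $E$ the set where it exceeds $2\sigma/\eta$.
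\end{proof}

We next consider a fluid queue with an infinite buffer. It is driven by an irreducible generator $Q$ of order $N$, and its net input rates $c_a$ are nonzero and take both signs. Let $\mathcal W$ be the stationary content, with $\mathcal W=\infty$ if the queue is unstable. Let $\mathcal W_\beta$ be the stationary content when the positive net rates are multiplied by $\beta$.

\begin{cor}\label{queue}
Let $\widetilde{\mathcal W}$ be the stationary content after each off-diagonal entry of $Q$ and each $c_a$ has been multiplied by its own factor in $[e^{-\epsilon},e^\epsilon]$. Put $\beta=e^{4N^2\epsilon}$ and $p'=2N(p+1)$. Then for all $x>0$,
\[
e^{-p'\epsilon}\Pr(\mathcal W_{1/\beta}>x)\le\Pr(\widetilde{\mathcal W}>x)\le e^{p'\epsilon}\Pr(\mathcal W_\beta>x).
\]
\end{cor}

\begin{proof}
Let $\pi$ be the stationary distribution of $Q$, and let $Q^*_{ab}=\pi_bQ_{ba}/\pi_a$ be the reversed generator. The content $\mathcal W$ is distributed as the supremum of the net input of the stationary reversed chain \cite{asm95}. Thus
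\[
\Pr(\mathcal W>x)=\sum_a\pi_a\psi_a(x;K),\qquad K=-\diag(|c_a|)^{-1}Q^*,\quad v=\one,
\]
where the phases with $c_a>0$ come first. Replacing $\mathcal W$ by $\mathcal W_\beta$ replaces $K$ by $K_\beta$. By the Markov chain tree theorem, $\pi_a$ is proportional to a sum of products of $N-1$ off-diagonal entries of $Q$. So each $\pi_a$ and each ratio $\pi_b/\pi_a$ changes by a factor within $e^{\pm2(N-1)\epsilon}$. The matrices $K$ and $\widetilde K$ are therefore $2N\epsilon$-close, and \eqref{m1} applies.
\end{proof}

Thus a margin on the input rates that depends only on $N$ and $\epsilon$ covers the uncertainty in all the data, up to a factor independent of the level $x$.

\section{Some illustrating examples}\label{s:ex}

The following examples, all with $v=\one$, show that the form of Theorem \ref{main} cannot be substantially simplified.

\emph{The change of load is needed, even at $x=0$.} Take $n=1$, $m=2$ and
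\[
K=\begin{bmatrix}1&-1&0\\ -b&b&0\\ 0&-\sigma&\sigma\end{bmatrix},\qquad 0<b\le1,\quad\sigma>0 .
\]
This is a reducible singular $M$-matrix with a one-dimensional null space, and
\[
\Phi=\Bigl[\,b\;\;\;\frac{\sigma b}{\sigma+1-b}\,\Bigr]^T .
\]
The matrices with $b=1$ and $b=e^{-\epsilon}$ are $\epsilon$-close. The second entry of $\Phi$ is $1$ for the former, and for the latter it tends to $0$ as $\sigma\to0$.

\emph{The number $2N$ cannot be replaced by any $\kappa<2N-2$, whatever finite factor replaces $e^{p\epsilon}$.} We use the following case of \cite[Theorem 10]{guo13}. If $K$ is irreducible, $K\one=0$ and $u^TK=0$ with $u>0$, then $\Phi$ is stochastic and $\psi\equiv\one$ when $u_-^T\one\ge u_+^T\one$. Otherwise $\Phi$ is not stochastic and $R$ is nonsingular.

Let $K$ be irreducible and tridiagonal, with $K\one=0$. Then $u_{a+1}/u_a=q_{a,a+1}/q_{a+1,a}$, so any positive $u$ can be obtained. Fix $\epsilon>0$ and $\kappa<\kappa'<2N-2$. Choose $u_1=1$ and $u_N=e^{-\kappa'\epsilon}$, and make the other entries of $u$ very small. For $\alpha=e^{\kappa\epsilon}$, the left null vector of $K_{1/\alpha}$ has blocks $u_-/\alpha$ and $u_+$. Hence $\psi(x;K_{1/\alpha})=\one$ for all $x$.

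Now form $\widetilde K$ by multiplying each $q_{a,a+1}$ by $e^\epsilon$ and each $q_{a+1,a}$ by $e^{-\epsilon}$. Then $\widetilde u_a=e^{2(a-1)\epsilon}u_a$, so $\widetilde u_N>\widetilde u_1$. Thus $\Phi(\widetilde K)$ is not stochastic, and $\psi(x;\widetilde K)\to0$ as $x\to\infty$. With this $\alpha$, the upper bound in \eqref{m2} fails at $x=0$ and the lower bound in \eqref{m1} fails for large $x$.

\emph{The factor $e^{p\epsilon}$ cannot be omitted.} For
\[
K=\begin{bmatrix}0&0\\ -b&b+w\end{bmatrix},\qquad b,w>0,
\]
we have $\Phi(K_\alpha)=b/(b+w)$ for every $\alpha$. This value does change when $b$ or $w$ is perturbed.

\emph{The theorem does not hold for individual entries of $\Phi$.} Take $m=n=2$ and
\[
K=\begin{bmatrix}1&0&-1&0\\ 0&1&0&-1\\ -b&0&b+\sigma&-\sigma\\ 0&-1&0&1\end{bmatrix},\qquad 0<\sigma\le1 .
\]
The matrix $X=\Phi(K_\alpha)$ is upper triangular, with $X_{22}=\min(1,\alpha)$ and
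\[
(1-X_{11})(\alpha b-X_{11})=\alpha\sigma X_{11},\qquad
X_{12}=\frac{\alpha\sigma X_{22}}{1+\alpha(b+\sigma)-X_{11}-X_{22}} .
\]
Let $b=1$. If $\alpha\ge1$, then $(1-X_{11})^2\le\sigma$, and so $X_{12}\le1-X_{11}\le\sqrt\sigma$. If $\alpha<1$, then $(1-X_{11})^2\ge\alpha\sigma X_{11}$ and $X_{12}\le\alpha^2\sigma/(1-X_{11})$. Considering $X_{11}\ge\frac12$ and $X_{11}<\frac12$ separately gives $X_{12}\le2\sqrt\sigma$. So $X_{12}\le2\sqrt\sigma$ at \emph{every} load.

For the $\epsilon$-close matrix with $b=e^{-\epsilon}$, at load $1$, we find instead that $X_{12}=1-X_{11}>1-e^{-\epsilon}$. Since $\sigma$ is arbitrary, no change of load and no factor depending only on $N$ and $\epsilon$ can make up the difference.

\section{Conclusions}

We have shown that O'Cinneide's perturbation theorem has a counterpart for the first passage probabilities defined by \eqref{NARE}, valid for all regular $M$-matrices. Under relative perturbations of the rates, these probabilities and their complements are ill-conditioned only to the extent that they are sensitive to the load. Reducibility, near reducibility and widely separated time scales cause no further loss. The change of load in Theorem \ref{main} is essentially the one already needed to preserve the sign of the drift. We do not know the true order of growth of $p$, and we expect it to be much smaller than $N^5\log N$. We also leave open whether the theorem extends to fluid models with two boundaries.

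\end{document}
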